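# Expander Codes and Order-Optimal Robust Learning in Hopfield Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Hopfield network decodes its own memories, and minimum energy flow (MEF) is a convex method for fitting one to data. Hillar, Chan, Taubman, and Rolnick used MEF to store $2^{\Omega(n^{1-\epsilon})}$ patterns on $n$ nodes, with a noise tolerance that vanishes with $\epsilon$. For every $\alpha<1/2$, we construct $2^{\Omega((1-2\alpha)^2n)}$ patterns that an MEF-trained network recalls exactly, with high probability, when each bit is flipped with probability at most $\alpha$. Up to an absolute constant in the exponent, no decoder can do better. Training uses only $O(n)$ random examples and polynomially many gradient steps, and all weights and thresholds are free parameters. In particular, MEF learns $2^{f(n)}$ memories with the best possible robustness index $1/2$ for every $f(n)=o(n)$.

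**Keywords:** Hopfield networks; minimum energy flow; exponential memory; expander codes; sample complexity

## 1. Introduction

The threshold neurons of McCulloch and Pitts [1], when coupled symmetrically, form the associative memory of Hopfield [2]. Its memories are fixed points of the dynamics, and a memory is useful when noisy copies of it flow back to it. Two questions then arise. How many noise-tolerant memories can $n$ nodes hold? How many can they acquire by learning?

Hillar and Tran [3] addressed both by storing $2^{\Omega(\sqrt n)}$ cliques. Hillar, Chan, Taubman, and Rolnick [4] passed from graphs to hypergraphs. For each $d\ge1$, their main theorem ([4], Theorem 2) gives $2^{\Omega(n^{d/(d+1)})}$ memories with robustness index $1/(2^d(d+1)-2d)$. It gives half that index when the network is trained by minimum energy flow (MEF). In both works, the proof minimizes the objective over the entire pattern set, within a family of networks having two or three shared parameters.

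Larger capacities are known when the wiring is supplied in advance. Fiete, Schwab, and Tran [5] obtain $2^{\Omega(n/\log n)}$ memories at every noise level below $1/2$. Chaudhuri and Fiete [6,7] obtain $2^{\Omega(n)}$ memories at a small constant noise level, and give an associative rule for setting weights on a given sparse graph. Outside the Hopfield model, exponentially many nonbinary patterns can be learned and then recalled by a separate decoder [8,9].

On the learning side, Murray, Chan, Karhadkar, and Hillar [10] used [11] to relate MEF to the network of minimum norm. They proved that polynomially many samples suffice to memorize any strictly memorizable permutation orbit. Their sample bounds concern fixed points rather than basins of attraction.

We show that unconstrained MEF attains the optimal order of robust capacity at every noise level, from linearly many samples (Theorem 1). To our knowledge, it was not known that MEF can learn $2^{\Omega(n)}$ robust memories at any positive noise level. Table 1 compares these results.

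**Table 1.** Robust storage in Hopfield networks on $n$ nodes.

| Work | $\log_2$ of number of memories | Noise level | Source of parameters |
|---|---|---|---|
| [3] | $\Omega(\sqrt n)$ | below $1/4$ | flow minimization, shared weights, all patterns |
| [4] | $\Omega(n^{d/(d+1)})$ | below $1/(2^{d+1}(d+1)-4d)$ | MEF, shared weights, all patterns |
| [5] | $\Omega((1-2\alpha)^2n/\log n)$ | any $\alpha<1/2$ | designed |
| [6,7] | $\Omega(n)$ | small constant | designed, or set on a given graph |
| Theorem 1 | $\Theta((1-2\alpha)^2n)$ | any $\alpha<1/2$ | MEF, free weights, $O(n)$ samples |

Section 2 describes two applications, and Section 3 fixes the definitions. The results are stated in Section 4 and proved in Section 5. Sections 6 and 7 discuss their scope and conclude.

## 2. Applications

### 2.1. Error-Correcting Codes

Robust memories form a code for the binary symmetric channel, with the dynamics as decoder. Our codes have rate within an absolute factor of channel capacity, even as the crossover probability approaches $1/2$. Their decoders are found by convex optimization from sample codewords, with no access to the parity checks.

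### 2.2. Theory of Learning

The energy flow involves only single-bit changes of the training patterns. Here, minimizing it nevertheless yields correction of nearly $n/2$ random errors around every pattern, almost none of which were seen. For fixed $\alpha$, the ratio of samples to patterns is $2^{-\Omega(n)}$. Exponential decay of this ratio was conjectured for the memorization of cliques in [4] and proved in [10]. For our patterns it holds for robust recall as well.

## 3. Background

### 3.1. Hopfield Networks

A network consists of a real symmetric $n\times n$ matrix $W$ with zero diagonal and a vector $\theta\in\mathbb R^n$. For a state $x\in\{0,1\}^n$, the *spin* and the *input* of node $i$ are
$$s_i=2x_i-1,\qquad F_i(x)=\sum_{i'}W_{ii'}x_{i'}-\theta_i .$$
An update sets $x_i=1$ if $F_i(x)>0$, and $x_i=0$ otherwise. A *pass* updates every node once, either simultaneously (synchronous dynamics) or one at a time in a fixed order (asynchronous dynamics). Positive rescaling of $(W,\theta)$ does not affect the dynamics.

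The *margin* of a network on a set $T$ of states is $\min_{x\in T,\,i}s_iF_i(x)$. We write $\langle W,W'\rangle=\sum_{i<i'}W_{ii'}W'_{ii'}$ and $\|W\|^2=\langle W,W\rangle$.

### 3.2. Robust Capacity

The *$p$-corruption* of a state flips its bits independently with probability $p$. A network *recalls $X$ at level $\alpha$ with error $\epsilon$* if every $x\in X$ is a fixed point and, for every $p\le\alpha$, the dynamics return the $p$-corruption of $x$ to $x$ with probability at least $1-\epsilon$. As in [4] (Section 4.2), the *robustness index* of a sequence of networks is the supremum of the levels $\alpha<1/2$ at which the error tends to zero.

### 3.3. Minimum Energy Flow

In our notation, the energy flow [4,12] of a data distribution $q$ is
$$EF(W,\theta)=\sum_x q_x\sum_{i=1}^n e^{-s_iF_i(x)/2}.$$
When the data can be stored with positive margin, the infimum is zero and is not attained. One must therefore bound the weights or stop the descent. We allow either.

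**Definition 1.** A network is *MEF-trained* on $q$ if one of the following holds.

(a) For some $\kappa\ge n^5$, it has $\|W\|\le\kappa$, and its energy flow is at most twice the infimum over all networks with $\|W\|\le\kappa$.

(b) It is an iterate with $EF\le e^{-n^4}$ of the rule
$$W_{ii'}\leftarrow W_{ii'}-\eta\,\frac{\partial EF}{\partial W_{ii'}}\quad(i<i'),\qquad \theta_i\leftarrow\theta_i-n^3\eta\,\frac{\partial EF}{\partial\theta_i},\tag{1}$$
started at zero, with step sizes $0<\eta\le n^{-6}/EF$ that may vary between steps.

Rule (1) is the batch form of the local MEF rule ([4], Equation (9)), with thresholds adapting faster than weights.

## 4. Results

Throughout, $n$ exceeds an absolute constant, and
$$\mu=1-2\alpha\in[n^{-1/5},1].$$
Thus $\alpha$ may be any constant in $[0,1/2)$, or may tend to $1/2$.

### 4.1. Learning Exponential Memory

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all such $n$ and $\alpha$, some set $X\subset\{0,1\}^n$ with*
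$$|X|\ge 2^{c(1-2\alpha)^2n}$$
*has the following properties. Let $q$ be the empirical distribution of $Cn$ independent uniform samples from $X$.*

*(A) With probability at least $1-2^{-n}$ over the samples, every network that is MEF-trained on $q$ recalls all of $X$ at level $\alpha$, with error $e^{-c\mu^4n}$, in $O(\log n)$ passes.*

*(B) Rule (1) with $\eta=n^{-6}/EF$ produces MEF-trained networks from step $n^{12}$ onward.*

*Recall holds for the synchronous dynamics. It also holds for every asynchronous order that lists a certain set of nodes, the detectors of Section 5.3, first.*

The theorem remains true when $q$ is uniform on $X$, which is the setting of [4]. The networks of [4] recall in a single pass. That feature can be kept at the cost of a logarithm, because MEF also learns the network of [5].

**Theorem 2.** *There is a set of $2^{\Omega(\mu^2n/\log n)}$ patterns for which (A) and (B) hold, with recall in one pass and error $1/n$.*

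### 4.2. Optimality

The following form of Shannon's converse shows that the exponent in Theorem 1 has the right order in both $n$ and $\alpha$.

**Proposition 1.** *If a network recalls $X$ at level $\alpha$ with error $1/2$, then $\log_2|X|\le2(1-2\alpha)^2n+2$.*

**Corollary 1.** *Let $f(n)\ge0$. If $f(n)=o(n)$, then MEF learns at least $2^{f(n)}$ memories with robustness index $1/2$ from $O(n)$ samples. Otherwise, no sequence of networks stores that many memories with index $1/2$.*

## 5. Proofs

We first show that training recovers any network that carries a suitable certificate. We then construct patterns for which a certified network is an expander decoder.

### 5.1. Certificates for Learning

Fix $X\subset\{0,1\}^n$ and a family of nonempty subsets $Y\subset X$, called *cells*. Let $g(Y)$ be the centroid of $Y$. A node is *idle* if it is $0$ throughout $X$.

A network $(W^*,\theta^*)$ with inputs $F_i^*$ is *certified* if it has margin at least $1$ on $X$ and there are real numbers $c_{iY}$ such that:

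1. If $c_{iY}\neq0$, then $F_i^*=\operatorname{sign}(c_{iY})$ on $Y$.
2. For each $i$, $\sum_Yc_{iY}=0$, and some $c_{iY}$ is nonzero unless $i$ is idle.
3. $W^*_{ii'}=U_{ii'}+U_{i'i}$ for $i\ne i'$, where $U$ has rows $U_i=\sum_Yc_{iY}\,g(Y)$.

These are optimality conditions for minimizing $\|W\|$ at margin $1$. Dual certificates were applied to Hopfield learning in [10]. Expanding $\sum_{i,Y}c_{iY}F_i^*(g(Y))$ gives
$$\|W^*\|^2=\sum_{i,Y}|c_{iY}|.\tag{2}$$
Say that $T\subset X$ *covers* $Y$ if $g(Y)$ lies in the convex hull of $T\cap Y$.

**Proposition 2.** *Let $(W^*,\theta^*)$ be certified, and let $T$ cover every cell. Suppose that $(W,\theta)$ has margin at least $1$ on $T$ and that $\|W\|^2\le\|W^*\|^2+\delta$. Then, at every state, $|F_i-F_i^*|\le\sqrt{n\delta}$ for nonidle $i$, and $F_i\le-1+\sqrt{n\delta}$ for idle $i$.*

**Proof.** Put $G_i=F_i-F_i^*$. If $c_{iY}\ne0$, then $s_i=F_i^*=\operatorname{sign}(c_{iY})$ on $Y$. Hence $c_{iY}G_i\ge0$ on $T\cap Y$, and therefore at $g(Y)$. The thresholds cancel on summing, so
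$$0\le\sum_{i,Y}c_{iY}G_i(g(Y))=\langle W-W^*,W^*\rangle .$$
It follows that $\|W-W^*\|^2\le\|W\|^2-\|W^*\|^2\le\delta$. Each $G_i$ thus varies by at most $\sqrt{n\delta}$ on $[0,1]^n$.

For nonidle $i$, the $c_{iY}$ take both signs, so $G_i$ vanishes somewhere on this cube. For idle $i$, conditions 1–3 force row $i$ of $W^*$ to vanish. Then $F_i$ itself varies by at most $\sqrt{n\delta}$, and $F_i\le-1$ on $T$. □

The next lemma is a quantitative form of the known bias of exponential losses toward maximum margin [11,13].

**Lemma 1.** *Let $(W^*,\theta^*)$ have margin at least $1$ on $X$, with $0<\|W^*\|^2\le n$ and $\|\theta^*\|_2^2=O(n)$. Let $q$ have support $T\subset X$, with $q_x\ge2^{-n}$ on $T$. Then every MEF-trained network, suitably rescaled, has margin $1$ on $T$ and $\|W\|^2\le\|W^*\|^2+O(n^{-2})$. Moreover, statement (B) holds.*

**Proof.** Let $\mathcal L=\ln EF$, and let $\Gamma$ be the margin on $T$. Since $EF\ge2^{-n}e^{-\Gamma/2}$,
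$$\Gamma\ge2(-\mathcal L-n).\tag{3}$$

In case (a), comparison with a multiple of $(W^*,\theta^*)$ gives $EF\le2n\exp(-\kappa/(2\|W^*\|))$. Hence $\Gamma\ge\kappa/\|W^*\|-4n>0$, and $\|W\|/\Gamma\le(1+O(n^{-3}))\|W^*\|$.

In case (b), use the coordinates $\omega=((W_{ii'})_{i<i'},\,n^{-3/2}\theta)$. Then $s_iF_i(x)/2=\langle\omega,\zeta_{x,i}\rangle$ for vectors with $\|\zeta_{x,i}\|^2\le n^3$. Rule (1) is gradient descent on $\mathcal L$ with step $\eta'=\eta EF\le n^{-6}$.

The Hessian of $\mathcal L$ is a covariance matrix of the $\zeta_{x,i}$, so its norm is at most $n^3$. Also, $-\nabla\mathcal L$ is a convex combination of these vectors, so $\|\nabla\mathcal L\|\ge1/(2\|\omega^*\|)$. A step $\Delta\omega$ therefore lowers $\mathcal L$ by at least
$$(1-n^{-3})\,\eta'\|\nabla\mathcal L\|^2\ge(1-n^{-3})\frac{\|\Delta\omega\|}{2\|\omega^*\|}.\tag{4}$$
Summing gives $(1-n^{-3})\|\omega\|\le2\|\omega^*\|(\ln n-\mathcal L)$. Once $-\mathcal L\ge n^4$, inequality (3) yields $\|W\|/\Gamma\le(1+O(n^{-3}))\|\omega^*\|$. Since $\|\omega^*\|^2=\|W^*\|^2+O(n^{-2})$, dividing the network by $\Gamma$ proves the first claim in both cases.

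Finally, the left side of (4) is at least $\eta'/(5n)$. With $\eta'=n^{-6}$, fewer than $n^{12}$ steps bring $\mathcal L$ below $-n^4$. □

To cover cells, we use the link between moment inequalities and random convex hulls developed by Hayakawa, Oberhauser, and Lyons [14]. Write $\mathbb E_Y$ for the average over $Y$.

**Lemma 2.** *For every $C_*\ge1$, there is $C$ with the following property. Suppose that $|Y|\ge|X|/C_*$ and*
$$\mathbb E_Yf^4\le C_*(\mathbb E_Yf^2)^2\quad\text{for all affine }f:\mathbb R^n\to\mathbb R.\tag{5}$$
*Then $Cn$ uniform samples from $X$ cover $Y$ with probability at least $1-4^{-n}$.*

**Proof.** Let $f$ be affine with $f(g(Y))=0$ and $\mathbb E_Yf^2=1$. By Hölder and Cauchy–Schwarz,
$$C_*^{-1/2}\le\mathbb E_Y|f|=2\,\mathbb E_Y\max(f,0)\le2\Pr\nolimits_Y[f\ge0]^{1/2}.$$
So $Y\cap\{f\ge0\}$ has measure at least $1/(4C_*^2)$ in $X$ whenever $f(g(Y))=0$. (This is trivial if $f$ vanishes on $Y$.) These sets form a family of VC dimension at most $n+1$.

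The $\epsilon$-net theorem [15] states that, in a family of VC dimension $d$, a sample of size $O(\epsilon^{-1}(d\ln(2/\epsilon)+\ln(2/\delta)))$ meets every set of measure at least $\epsilon$, with probability at least $1-\delta$. Hence $Cn$ samples meet all our sets with probability at least $1-4^{-n}$. In that event, no hyperplane strictly separates $g(Y)$ from the samples in $Y$. □

### 5.2. Expander Codes

Put $D=120$. Fix $k=2^\ell-1$ so large that $k\ge2D\ell$, $k\ge50D$, and $(ek)^D\le(9/8)^{k/4}$.

Let $H\subset\{\pm1\}^k$ be the Hamming code, written multiplicatively, and let $Q=|H|=2^{k-\ell}$. Its minimum distance is $3$, and each coordinate lies in a fraction $3/k$ of its words of weight $3$. Its dual has $k$ nontrivial words, each of weight $(k+1)/2$. In particular, the coordinates of a uniform word of $H$ are unbiased and pairwise independent.

Take $N$ variables, where $k$ divides $N$. A *system* consists of $D$ orderings of the variables, called layers, each cut into consecutive blocks of length $k$. The blocks are called *checks*, and there are $V=DN/k$ of them. Following Gallager [16] and Tanner [17], set
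$$\mathcal C=\{y\in\{\pm1\}^N: y_v\in H\text{ for every check }v\},$$
where $y_v$ is the restriction of $y$ to $v$. Counting parity constraints gives $|\mathcal C|\ge2^{N-\ell V}\ge2^{N/2}$.

**Lemma 3.** *There is $\gamma>0$ such that, for all large $N$ divisible by $k$, some system satisfies:*

*(i) Two distinct checks share at most one variable.*

*(ii) Every set $S$ of at most $2\gamma N$ variables meets at least $118|S|$ checks.*

*(iii) The restriction of a uniform $y\in\mathcal C$ to the union of at most five checks is uniform among the words satisfying those checks.*

**Proof.** Choose the layers independently and uniformly.

*Property (i).* We use a standard switching argument. A *clash* is a pair of variables together with two layers in both of which they share a check. The expected number of clashes is at most $D^2k^2$. Let $\mathcal N_j$ count the systems with exactly $j$ clashes.

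Given a clash $\{a,a'\}$, exchange $a$, in one of its two layers, with a variable $a''$ at distance at least $3$ from $a$. Here variables are adjacent when they share a check. There are at least $N/2$ choices, and each removes the clash and creates none. Afterward $a$ and $a''$ are both adjacent to $a'$, so a given system arises in at most $DN(Dk)^2$ ways.

Hence $\mathcal N_j\le2D^3k^2\sum_{j'<j}\mathcal N_{j'}$ for $j\ge1$. With Markov's inequality, this shows that (i) has probability at least $\frac12(1+2D^3k^2)^{-2D^2k^2}$, independently of $N$.

*Property (ii).* For $|S|=j$, reveal the $120j$ positions of its elements in turn. Each falls in a check already met with conditional probability at most $2jk/N$. Failure requires more than $2j$ such repeats. Thus some set of size $j$ fails with probability at most
$$\binom Nj2^{120j}(2jk/N)^{2j}\le(2^{122}ek^2j/N)^j.$$
For small $\gamma$, the sum over $1\le j\le2\gamma N$ is $o(1)$.

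*Property (iii).* We write dual words additively. By duality, it suffices to show that a dual word of $\mathcal C$ supported on the given checks is a sum of dual words of those checks.

Every dual word is the sum of a *selection* of one dual word of $H$ at each check. The *size* of a selection is its largest number of nonzero choices in one layer. Put $z=jk/N\le1$. There are at most $(ek/z)^{Dj}$ selections of size $j$.

Fix one, and a layer attaining its size. That layer contributes a uniform word of weight $j(k+1)/2\le2zN/3$, independently of the other layers. So the sum equals a prescribed word with probability at most $(2z/3)^{kj/2}$. By the choice of $k$,
$$(ek/z)^{Dj}(2z/3)^{kj/2}\le(z/2)^{kj/4}.$$
The sum of these bounds over $21\le j\le N/k$ is $O(N^{-21k/4})$, and there are $O(N^{5k})$ words of weight at most $5k$. With probability $1-o(1)$, therefore, every selection whose sum has weight at most $5k$ has at most $20D$ nonzero choices.

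Take a system with this property and with (i) and (ii). Consider a selection whose sum is supported on the given checks, and suppose it is nonzero at some other check. The word chosen there has $(k+1)/2>20D+5$ nonzero coordinates. By (i), one of them lies in no given check and in no other check with a nonzero choice. It survives in the sum, a contradiction. □

### 5.3. The Patterns

Let $\varepsilon>0$ be a sufficiently small absolute constant. The constants implicit in $O(\varepsilon)$ below are numerical and do not depend on any other parameter.

Choose an integer $m$ so large that, with $M=2^m$,
$$\frac{k^2}{m}\le\varepsilon,\qquad \rho_0:=\frac1M\sum_{i\le4k}\binom mi\le\frac\varepsilon k .$$
Put $K=\lceil QM/\varepsilon\rceil$. Let $C_0\ge k/\varepsilon$ be a large constant, to be fixed in Section 5.5, and set
$$t=\lceil C_0/\mu^2\rceil,\qquad r=Dt,\qquad R=KV.$$

Fix a system from Lemma 3. The set $X$ has one pattern for each choice of a word $y\in\mathcal C$ and *keys* $u^1,\dots,u^t\in\{\pm1\}^m$. Its nodes are as follows.

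- For each variable $a$, a *data cluster* of $r$ nodes has spin $y_a$.
- For each $j\le t$ and $b\le m$, a *key cluster* of $R$ nodes has spin $u^j_b$.
- For each $h=(v,\sigma,j,\tau)$, with $v$ a check, $\sigma\in H$, $j\le t$, and $\tau\in\{\pm1\}^m$, a *detector* is $1$ exactly when $y_v=\sigma$ and $u^j=\tau$.

This uses $rN+tmR+tVQM$ nodes, a constant multiple of $tN$. Take the largest admissible $N$ for which this count is at most $n$, and make the remaining nodes idle. Then
$$N=\Theta(\mu^2n),\qquad |X|\ge2^{N/2}.\tag{6}$$

Clusters come from [5], and detectors for permitted local words on an expander come from [6,7]. The keys are our addition, with the following motivation. High noise calls for many copies of each detector, but MEF would couple identical copies strongly enough to preserve their errors. Independent keys make the copies only weakly correlated.

The cells are the sets $Y_h=\{x\in X:x_h=1\}$ for detectors $h$, together with the sets $\{y_a=\pm1\}$ and $\{u^j_b=\pm1\}$.

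**Lemma 4.** *For an absolute constant $C$, a uniform sample of $Cn$ patterns covers every cell with probability at least $1-2^{-n}$.*

**Proof.** Every cell is a disjoint union of cells $Y_h$, so it suffices to cover those. There are at most $n$ of them, and $|Y_h|=|X|/(QM)$. By Lemma 2, we need only prove (5) for $Y_h$, where $h=(v,\sigma,j,\tau)$.

Translation identifies $Y_h$ with the group $\mathcal G_1\times\mathcal G_2$, where $\mathcal G_1=\{y\in\mathcal C:y_v=\mathbf1\}$ and $\mathcal G_2=\{u:u^j=\mathbf1\}$. Let $\Sigma_1$ be the set of characters of $\mathcal G_1$ given by products of variables from one check. Let $\Sigma_2$ be the set of characters of $\mathcal G_2$ given by products of bits from one key. Every affine function of the pattern has the form
$$f=\sum_{\psi\in\Sigma_2}f_\psi(y)\psi(u),\qquad f_\psi\in\operatorname{span}\Sigma_1.$$

Suppose $\chi_1\chi_2=\chi_3\chi_4\ne1$, with $\chi_i\in\Sigma_1$ coming from a check $v_i$. If $v_3$ and $v_4$ were both disjoint from $v\cup v_1\cup v_2$, then by Lemma 3(iii) the two products would be independent on $\mathcal G_1$. Being equal, they would be constant. So one of $v_3,v_4$ is among the at most $3Dk$ checks meeting that union.

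Thus a nontrivial character is a product of an ordered pair from $\Sigma_1$ in at most $6DkQ$ ways. For $\Sigma_2$ the bound is $4M$, since one factor must come from one of the at most two keys on which the product depends.

We now use a classical argument (cf. [18]). Let $C'=1+\max(6DkQ,4M)$. For $f_0$ in the span of $\Sigma_1$ or of $\Sigma_2$, expand $f_0^2$ in characters. Parseval and Cauchy–Schwarz give $\mathbb Ef_0^4\le C'(\mathbb Ef_0^2)^2$. Applying this in $u$, then Minkowski's inequality, and then this bound in $y$, we obtain
$$\mathbb Ef^4\le C'\,\mathbb E\Big(\sum_\psi f_\psi^2\Big)^2\le C'\Big(\sum_\psi(\mathbb Ef_\psi^4)^{1/2}\Big)^2\le C'^2(\mathbb Ef^2)^2.\qquad\square$$

### 5.4. The Certified Network

We write down the certificate first and read the network from it. Write $\sigma\sim\sigma'$ for words of $H$ at distance $3$, and $\tau\sim\tau'$ for keys at distance $1$. Let $A,A',\Lambda,\Lambda'$ be unknowns, and put
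$$\lambda=\frac{2k\Lambda}{9r},\qquad\lambda'=\frac{2m\Lambda'}R .$$
For a node $i$ in data cluster $a$, a node $i'$ in key cluster $(j,b)$, and a detector $h=(v,\sigma,j,\tau)$, define
$$\begin{aligned}
U_i&=\tfrac{A}{r-1}\big(g(\{y_a=1\})-g(\{y_a=-1\})\big),\\
U_{i'}&=\tfrac{A'}{R-1}\big(g(\{u^j_b=1\})-g(\{u^j_b=-1\})\big),\\
U_h&=\lambda\Big(g(Y_h)-\operatorname*{avg}_{\sigma'\sim\sigma}g(Y_{(v,\sigma',j,\tau)})\Big)+\lambda'\Big(g(Y_h)-\operatorname*{avg}_{\tau'\sim\tau}g(Y_{(v,\sigma,j,\tau')})\Big).
\end{aligned}\tag{7}$$
Idle nodes have zero rows. Let $W^*$ be $U+U^\top$ with its diagonal set to zero. Lemma 3(i) and (iii) determine all its entries.

*Weights at clusters.* Distinct cluster bits are independent, so distinct clusters are uncoupled. The weights inside data and key clusters are $2A/(r-1)$ and $2A'/(R-1)$.

A detector $h$ is independent of each $y_a$ with $a\notin v$, and of the other keys. Averaging over neighbors multiplies $\sigma_a$ by $1-6/k$ and $\tau_b$ by $1-2/m$. So $h$ has weight $w\sigma_a$ to each node of cluster $a\in v$, weight $w'\tau_b$ to each node of cluster $(j,b)$, and weight zero to the other clusters, where
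$$w=\frac{2\Lambda}{3r}+\frac{2A}{(r-1)QM},\qquad w'=\frac{2\Lambda'}R+\frac{2A'}{(R-1)QM}.\tag{8}$$

*Weights between detectors.* These are the off-diagonal entries of
$$J=2\lambda\,L\otimes P'+2\lambda'\,P\otimes L'.$$
Here $P$ has entries $\Pr[y_{v'}=\sigma'\mid y_v=\sigma]$, and $P'$ has entries $\Pr[u^{j'}=\tau'\mid u^j=\tau]$. The matrices $L$ and $L'$ result from subtracting the neighbor averages in (7). Let $n_3$ be the number of weight-3 words of $H$, and let $[\cdot]$ denote an indicator. The four matrices are symmetric, with these entries:

| Case | $P$ or $P'$ | $L$ or $L'$ |
|---|---|---|
| $v=v'$ | $[\sigma=\sigma']$ | $[\sigma=\sigma']-[\sigma\sim\sigma']/n_3$ |
| $v\cap v'=\{a\}$ | $(1+\sigma_a\sigma'_a)/Q$ | $6\sigma_a\sigma'_a/(kQ)$ |
| $v\cap v'=\emptyset$ | $1/Q$ | $0$ |
| $j=j'$ | $[\tau=\tau']$ | $[\tau=\tau']-[\tau\sim\tau']/m$ |
| $j\ne j'$ | $1/M$ | $0$ |

The absolute row sums of $L$, $P$, and $L'$ are at most $6D$, $V$, and $2$. Consequently, if a set $\mathcal S$ of detectors uses at most $\rho M$ values of $\tau$ for each $j$, then
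$$\sum_{h'\in\mathcal S}|J_{hh'}|\le\frac{8k}3\Big(\rho+\frac1t\Big)|\Lambda|+\frac{8m}K|\Lambda'|.\tag{9}$$
The two terms bound the two summands of $J$ separately. Write $I_h(x)=\sum_{h'\ne h}J_{hh'}x_{h'}$.

At a pattern of $X$, the vector of detector states is $\xi\otimes\xi'$, where $\xi$ indicates the pairs $(v,y_v)$ and $\xi'$ indicates the pairs $(j,u^j)$. The table gives
$$\begin{aligned}
(P\xi)_{v,\sigma}&=[\sigma=y_v]+\big(V-1+(D-1)\langle\sigma,y_v\rangle\big)/Q,\\
(L\xi)_{v,\sigma}&=[\sigma=y_v]-[\sigma\sim y_v]/n_3+6(D-1)\langle\sigma,y_v\rangle/(kQ),\\
(P'\xi')_{j,\tau}&=[\tau=u^j]+(t-1)/M,\\
(L'\xi')_{j,\tau}&=[\tau=u^j]-[\tau\sim u^j]/m.
\end{aligned}$$
The diagonal of $J$ is constant. So on $X$ we have $I_h=I(d,d')$, a function only of the Hamming distances $d$ from $\sigma$ to $y_v$ and $d'$ from $\tau$ to $u^j$. By (9) with $\rho=\rho_0$, each $I(d,d')$ is a linear form in $\Lambda,\Lambda'$ with coefficients $O(\varepsilon)$.

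*Thresholds.* In any state, let $\bar s_v$ list the mean spins of the data clusters of check $v$, and let $\bar s^j$ list those of key $j$. Choose the thresholds so that the inputs of data nodes, key nodes, and detectors are
$$F_i^*=A\cdot(\text{mean spin of the rest of cluster }a)+w\sum_{h:\,a\in v}\sigma_ax_h,\tag{10}$$
$$F_{i'}^*=A'\cdot(\text{mean spin of the rest of cluster }(j,b))+w'\sum_{h\text{ with key index }j}\tau_bx_h,\tag{11}$$
$$F_h^*=1-\frac{wr}2\|\sigma-\bar s_v\|_1-\frac{w'R}2\|\tau-\bar s^j\|_1+I_h(x)-I(0,0).\tag{12}$$
The last expression is affine with the required weights, because $|\sigma_a-s|=1-\sigma_as$ for $s\in[-1,1]$. Idle nodes have threshold $1$.

**Lemma 5.** *The unknowns can be chosen so that this network is certified, $0<\|W^*\|^2\le n$, $\|\theta^*\|_2^2=O(n)$, and*
$$(A,\,A',\,\Lambda,\,\Lambda',\,wr,\,w'R)=\big(\tfrac13,\,1,\,1,\,1,\,\tfrac23,\,2\big)+O(\varepsilon).\tag{13}$$

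**Proof.** Impose the four linear equations
$$\begin{aligned}A+wr&=1,&3wr+I(0,0)-I(3,0)&=2,\\ A'+w'V&=1,& w'R+I(0,0)-I(0,1)&=2.\end{aligned}$$
By (8), their coefficients differ by $O(\varepsilon)$ from those of the nonsingular system
$$A+\tfrac23\Lambda=1,\qquad A'=1,\qquad2\Lambda=2,\qquad2\Lambda'=2.$$
So they have a solution satisfying (13), and all four unknowns are positive.

On $X$, the equations on the left give $F_i^*=s_i$ at every cluster node. The input of a detector is $1$ when $(d,d')=(0,0)$. By the equations on the right, it is $-1$ when $(d,d')$ is $(3,0)$ or $(0,1)$. In every other case it is at most $-5/3+O(\varepsilon)$. Hence the margin is $1$, and the coefficients in (7) form a certificate.

The absolute coefficients in each row of (7) sum to at most $1$, so (2) bounds $\|W^*\|$. Every threshold has absolute value at most $2+wrk+w'Rm=O(1)$. □

### 5.5. Robust Recall

**Lemma 6.** *Suppose that, at every state, a network has $|F_i-F_i^*|\le\mu/20$ for nonidle $i$ and $F_i<0$ for idle $i$. Then it recalls $X$ at level $\alpha$ with error $e^{-\Omega(\mu^4n)}$ in $O(\log n)$ passes, under either dynamics in Theorem 1.*

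**Proof.** All patterns are fixed points, since $(W^*,\theta^*)$ has margin $1$. Idle nodes turn off when updated and do not affect any $F_i^*$. Every other update that we rely on will have $|F_i^*|\ge\mu/10$, so we may compute with (10)–(13).

Fix a pattern, given by $y$ and $u$, and a noise level $p\le\alpha$. Call a detector *true* if it is $1$ in this pattern, and *false* otherwise. Call it *far* if $\tau$ differs from $u^j$ in more than $4k$ places, and *near* otherwise. By (9),
$$\sum_{h'}|J_{hh'}|\le3k,\qquad\sum_{h'\text{ near}}|J_{hh'}|=O(\varepsilon).\tag{14}$$
In particular, (12) shows that in any state
$$\|\tau-\bar s^j\|_1\ge4k\quad\Longrightarrow\quad F_h^*\le-1.\tag{15}$$

The *alignment* $\beta$ of a cluster is its mean spin times its correct spin. Its *feedback* $\phi$ is the detector term of (10) or (11) times its correct spin. A key cluster always has $|\phi|\le w'VQM=O(\varepsilon)$.

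The input of a data node, times its correct spin, is at least $A\beta+\phi-2A/(r-1)$. Correct updates do not decrease $\beta$, and $\phi$ stays constant while the clusters are updated. Since $1/r,1/R\le\varepsilon\mu$, we obtain:

(∗) A data cluster becomes entirely correct if $A\beta+\phi\ge\mu/8$ when its update begins. The same holds for a key cluster, with $A'$ in place of $A$.

*Step 1: the noise.* Call a cluster *typical* if, in the corrupted state, $|\beta-(1-2p)|\le\mu/m$ and $\phi\ge-\mu/m$. The mean of $\beta$ is $1-2p$. Since $\sum_\sigma\sigma_a=\sum_\tau\tau_b=0$, the mean of $\phi$ is $(1-2p)wr$ or $(1-2p)w'V$, and so is nonnegative.

Data feedback is a sum of $rQM$ independent terms of range at most $1/r$. Key feedback is a sum of at most $R$ independent terms of range at most $3/R$. By Hoeffding's inequality [19], data and key clusters are atypical with probabilities at most $3e^{-c_1\mu^2r}$ and $3e^{-c_1\mu^2R}$. Here $c_1>0$ does not depend on $C_0$.

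Call a check *typical* if its $k$ clusters are typical and each of its $tQM$ detectors $h$ satisfies
$$\sum_{h'\text{ flipped}}2\lambda\,|(L\otimes P')_{hh'}|\le3kp+\varepsilon.\tag{16}$$
The coefficients in (16) are at most $k/t$ and sum to at most $3k$. So a check is atypical with probability at most
$$3k\,e^{-c_1\mu^2r}+tQM\,e^{-2\varepsilon^2t/(3k^2)}.$$
Fix $C_0$ so large that this is at most $\gamma/(2D)$ for all $\mu\le1$.

Whether $v$ is typical depends only on flips in its clusters and at the detectors of checks meeting $v$. The checks can therefore be split into boundedly many classes, within each of which these events are independent. Apply Hoeffding's inequality to each class and a union bound to the key clusters. Except with probability $e^{-\Omega(\mu^4n)}$, all key clusters are typical and at most $\gamma V/D=\gamma N/k$ checks are atypical.

Assume this event. Let $B_0$ be the set of variables in atypical checks, so that $|B_0|\le\gamma N$. The rest of the proof is deterministic.

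*Step 2: the first pass.* Under both dynamics, the detectors first see the clusters in their corrupted state. All key alignments are positive, so every far detector turns off by (15). We claim that every false detector at a typical check also turns off.

If $p\ge4k/m$, all key alignments lie in $(0,1-4k/m]$. Then (15) turns off every detector.

If $p<4k/m$, typical clusters have alignment $1-O(\varepsilon)$, and $3kp=O(\varepsilon)$. At any moment of the pass, an active detector is either near or was flipped by the noise. Hence (9), (14), and (16) give $I_h=O(\varepsilon)$ at typical checks. A false detector there has $\|\sigma-\bar s_v\|_1\ge6-O(\varepsilon)$ or $\|\tau-\bar s^j\|_1\ge2-O(\varepsilon)$. Its input is at most $-1+O(\varepsilon)$, which proves the claim.

Now consider the clusters. Under synchronous dynamics, (∗) applies directly to every typical cluster, because $1-2p\ge\mu$. Under asynchronous dynamics, the claim gives $\phi\ge0$ for data clusters outside $B_0$. Key clusters then have $\phi=0$ in the first case above, and $\beta=1-O(\varepsilon)$ in the second. So (∗) applies to all of these clusters as well.

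Call a state *settled* if all key clusters are correct and all far detectors are off. Let $B_\nu$ be the set of variables whose clusters are not entirely correct after pass $\nu\ge1$. We have shown that the state after the first pass is settled and that $B_1\subset B_0$. Under synchronous dynamics we also have $B_2\subset B_0$, since data clusters outside $B_0$ now have $\beta=1$ and $\phi\ge0$.

*Step 3: local decoding.* Settled states remain settled, by (15) and (∗). In them $I_h=O(\varepsilon)$, by (14). So a detector with $\tau\ne u^j$ turns off when updated, and a detector with $\tau=u^j$ has
$$F_h^*=1-\big(\tfrac13+O(\varepsilon)\big)\|\sigma-\bar s_v\|_1+O(\varepsilon).$$

Suppose the detectors are updated while the incorrect data clusters form a set $B$. If $|v\cap B|\le1$, the distance above is at most $2$ for $\sigma=y_v$ and at least $4$ for every other $\sigma$. All detectors at $v$ then become correct.

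At an arbitrary check, a detector can turn on only if this distance is below $10/3$. Three distinct words of $H$ have pairwise distances summing to at least $9$, so they fail to be unanimous in at least five coordinates. Their $\ell_1$ distances to $\bar s_v$ therefore sum to at least $10$. Hence at most two detectors are on for each pair $(v,j)$.

Let $\Phi(B)$ be the set of variables lying in more than $12$ checks $v$ with $|v\cap B|\ge2$. After the detector update, a variable outside $\Phi(B)$ has
$$\phi\ge wt\,(108-2\cdot12)=0.7\,wr.$$
Thus $A\beta+\phi\ge\frac2{15}-O(\varepsilon)\ge\frac18$ whatever its alignment, and (∗) corrects its cluster. For $\nu\ge1$, it follows that $B_{\nu+1}\subset\Phi(B_\nu)$ under asynchronous dynamics, and $B_{\nu+2}\subset\Phi(B_\nu)$ under synchronous dynamics.

*Step 4: contraction.* We finish with an expansion argument in the manner of Sipser and Spielman [20]. We claim that $|\Phi(B)|\le|B|/2$ whenever $|B|\le\gamma N$.

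Otherwise, choose $B'\subset\Phi(B)$ of size $\lfloor|B|/2\rfloor+1$, and put $S=B\cup B'$. Then $|S|\le2\gamma N$ and $|S|<3|B'|$. More than $12|B'|$ incidences join $S$ to checks containing at least two of its elements. So $S$ meets fewer than $120|S|-6|B'|<118|S|$ checks, contradicting Lemma 3(ii).

After $O(\log n)$ passes, all clusters are therefore correct and stay correct. One more pass corrects the detectors. □

### 5.6. Main Theorems

**Proof of Theorem 1.** Take $X$ from Section 5.3. Its size is given by (6). Lemmas 5 and 1 give (B).

By Lemma 4, the sample covers all cells with probability at least $1-2^{-n}$. In that event, Lemmas 5 and 1 let us apply Proposition 2, with $\delta=O(n^{-2})$, to a positive multiple of any MEF-trained network. The resulting error in the inputs is $O(n^{-1/2})\le\mu/20$. Lemma 6 now gives (A). If $q$ is uniform on $X$, its support covers every cell, and the same proof applies. □

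**Proof of Theorem 2.** Let $r=\lceil16\mu^{-2}\ln n\rceil$. Use $\lfloor n/r\rfloor$ clusters of size $r$ carrying independent bits, with the other nodes idle. The first line of (7), with $A=1$, certifies the network in which the input of a node is the mean spin of the rest of its cluster.

The cells $\{y_a=\pm1\}$ satisfy (5) with $C_*=3$, the usual fourth-moment bound for affine functions of independent signs. By Lemmas 1 and 2 and Proposition 2, the rescaled trained inputs are again accurate to $O(n^{-1/2})$.

By Hoeffding's inequality, all corrupted clusters have alignment at least $\mu/2$, except with probability at most $ne^{-r\mu^2/8}\le1/n$. One pass then corrects every node, as in (∗). □

**Proof of Proposition 1.** Send a uniform element of $X$ through the binary symmetric channel with crossover probability $\alpha$, and decode it with the network. Fano's inequality [21] gives $\frac12\log_2|X|-1\le n(1-h_2(\alpha))$, where $h_2$ is binary entropy. Now use $h_2(\alpha)\ge4\alpha(1-\alpha)$. □

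**Proof of Corollary 1.** If $f(n)=o(n)$, apply Theorem 1 with $\mu=\max\big(n^{-1/5},\sqrt{f(n)/(cn)}\big)$. Then $\alpha\to1/2$, and the error is at most $e^{-cn^{1/5}}$. Conversely, index $1/2$ and Proposition 1 give $\limsup f(n)/n\le2(1-2\alpha)^2$ for every fixed $\alpha<1/2$. □

## 6. Discussion

The learner in Theorem 1 is told nothing about the checks, the clusters, or the keys. All of this structure is recovered from the samples through the energy flow. As in [3,4], the pattern set is designed, and the training examples are clean and show every node.

The constants are far from practical. The value of $c$ is extremely small, $C$ is extremely large, and we have not optimized the powers of $n$ in Definition 1. We do not show that MEF reaches the exact Shannon rate $1-h_2(\alpha)$. Our argument also does not cover arbitrary asynchronous orders, equal learning rates for weights and thresholds, or training on corrupted examples. The last extension would connect the theory to the denoising experiments of [4].

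## 7. Conclusions

At every noise level $\alpha<1/2$, minimizing energy flow on $O(n)$ examples can produce a Hopfield network with $2^{\Theta((1-2\alpha)^2n)}$ robust memories. Up to a constant factor in the exponent, these learned networks match the best possible error-correcting codes.
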